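# The staircase learning curve: exact limits of learning from $O(d)$ samples with subquadratic memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The merged-staircase property describes which low-dimensional functions one-pass SGD on a two-layer mean-field network can learn from $O(d)$ samples. Its necessity is tied to that algorithm, and fails once the loss is changed or the data are reused. We determine what holds when nothing is assumed about the architecture, the loss or the optimizer.

We consider Gaussian inputs in dimension $d$, smooth noisy labels depending on a latent subspace of fixed dimension, and $n=\alpha d$ samples. The learner is any algorithm with $M$ bits of memory that makes $K$ passes over the data in a fixed order. We prove that if $MK=o(d^2)$, its test error is at least the value given by an explicit dimension-free recursion, the state evolution of approximate message passing. For merged staircases, near-linear memory attains this value for all but countably many $\alpha$. For every other model, it is attained given an arbitrarily weak hint. The exponent $2$ is optimal. The hard phase conjectured for these models is therefore a theorem for learners with subquadratic memory, with no restriction on running time.

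## 1 Introduction

Abbe, Boix-Adserà and Misiakiewicz [ABM22] asked for tight conditions under which ordinary networks, trained in the ordinary way, learn a function. They considered targets depending on a few of $d$ coordinates and a budget of $O(d)$ samples. They found that a two-layer mean-field network succeeds essentially when the relevant coordinates can be discovered one at a time. This is the *merged-staircase property* (MSP).

Their necessity proof follows the training trajectory, and its conclusion changes with the training procedure. Reusing batches [DTA+24] or changing the loss [JMS24] makes further functions learnable. Statistical query and low-degree bounds depend less on such choices, but they do not formally cover SGD [BS26]. We are led to the following question.

<p align="center"><i>Given αd samples, what is the smallest test error that any network of moderate size can reach, however it is trained?</i></p>

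We answer it for Gaussian inputs. The only property of training that we use is that the learner carries a bounded number of bits from one sample to the next: its weights and its optimizer state. A network with $O(d)$ parameters is much smaller than its training set, which contains $\Theta(d^2)$ numbers. This difference alone determines the optimal learning curve, including its constants and phase transitions.

Two examples illustrate the result. Let $z\in\mathbb R^3$ be the latent part of the input, let $t_i=\tanh z_i$, and let the label $y\in\{\pm1\}$ have conditional mean
$$h_1(z)=\tfrac12t_1t_2t_3\qquad\text{or}\qquad h_2(z)=\rho\,(t_1+t_1t_2)+\tfrac12t_1t_2t_3,\quad 0<\rho<\tfrac14 .$$
A learner that stores the data can fit either function from $O(d)$ samples. Now suppose that memory times passes is $o(d^2)$. Then no learner improves on the zero predictor for $h_1$, at any ratio $n/d$. The staircase $h_2$ has an optimal learning curve that we compute exactly. For small $\rho$, this curve stays far above the error of a learner that stores the data.

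### 1.1 Summary of main results

Call a learner *subquadratic* if its memory times its number of passes is $o(d^2)$. An example is a two-layer network of width $N$ with $O(\log d)$-bit weights, trained by SGD or Adam for $K$ epochs in a fixed order, when $NK=o(d/\log d)$.

**(1) A dimension-free barrier.** Each model defines a monotone map $\Gamma$ on $P\times P$ matrices, where $P$ is the latent dimension. If $\alpha\Gamma(R)\prec R$, no subquadratic learner predicts better than an observer who sees the latent subspace at signal-to-noise ratio $R$ (Theorem 3).

**(2) The exact learning curve.** For merged staircases, the optimal error is given by the limit of $R_{k+1}=\alpha\Gamma(R_k)$, for all but countably many $\alpha$. An analogous formula holds for every model and every $\alpha$ if a vanishing hint is allowed (Theorem 6).

**(3) Necessity of a staircase structure.** If a leap of order three or more remains, then no ratio $n/d$ suffices. If the first leap has order two, nothing is learned below the spectral threshold (Corollary 4).

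**(4) Separation from learners that store the data.** With $O(d^2\log d)$ bits and one pass, the barrier can be crossed, even for merged staircases (Proposition 7).

Section 2 gives the setting. Sections 3–5 state the results, and the appendices contain the proofs.

### 1.2 Further related literature

Gaussian versions of the staircase property appear in [ABM23, CG24]. Versions that allow transformations of the label appear in [JMS24, TDD+24, DLB25], and these are the ones relevant here.

The recursion we use is known. It is the state evolution of Bayes-optimal approximate message passing (AMP) [BKM+19, AMB+18, TDD+24], and our upper bounds come from that literature. The closest earlier lower bound is due to Celentano, Montanari and Wu [CMW20]. It shows that AMP is optimal among first-order methods with a bounded number of iterations, and [TDD+24] applies this to multi-index models. Our contribution is the converse for arbitrary update rules, with up to $o(d^2)$ bits of memory or up to $o(d^2/M)$ passes.

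Quadratic memory lower bounds are known for parity learning [Raz17, LTWY23], high-accuracy linear regression [SSV19] and worst-case linear prediction [DKS19]. Dudeja and Hsu [DH24] bound the product of samples, passes and memory for non-Gaussian component analysis and related single-index models, when the signal vanishes with $d$. These results concern orders of magnitude. We know of no earlier memory bound that identifies the limiting error at a fixed ratio $n/d$. The recent preprint [MST] also studies memory–sample trade-offs; we have not made a detailed comparison with it.

Several ingredients of the proof are borrowed:

- the reduction from streaming to communication [AMS99];
- additivity of Fisher information over the players of a protocol, combined with the van Trees inequality [BHÖ20];
- stopping rules that depend on the unknown parameter [Raz17];
- weak side observations that decorrelate a posterior [Mon08, Eld20];
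- Gaussian integration by parts to identify local fields [Cha10].

## 2 Subquadratic learning in $O(d)$-scaling

Fix $P$. Let $U\in\mathbb R^{d\times P}$ be uniformly distributed among matrices with orthonormal columns. Given $U$, the samples are i.i.d., with
$$x_\mu\sim\mathsf N(0,I_d),\qquad z_\mu=U^{\mathsf T}x_\mu,\qquad y_\mu\sim p(\cdot\mid z_\mu).$$
Here $p$ is a density with respect to a fixed measure on a closed subset of $\mathbb R$. The target is a function $h$ with $\mathbb Eh(z)^2<\infty$, typically $h(z)=\mathbb E[y\mid z]$. The test error is
$$\mathrm{Risk}(\hat f)=\mathbb E_x\big[(h(U^{\mathsf T}x)-\hat f(x))^2\big].$$
The following assumptions hold throughout.

- **A0.** *(Smooth noise)* We have $p>0$, and $\log p(y\mid z)$ is $C^2$ in $z$. The score $s(y,z)=\nabla_z\log p(y\mid z)$ is jointly continuous. Both $|s|$ and $\|\nabla_zs\|_{\rm op}$ are at most $\Theta(y)$, where $\mathbb E\,\Theta(y)^8<\infty$.
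- **A1.** *(Learner)* The learner reads the $n$ samples $K$ times, always in the same order, and keeps $M\ge1$ bits between samples. Its updates and its output map are arbitrary measurable functions. They may depend on time, on $p$ and $h$, and on freely available random bits.
- **A2.** *(Hint)* The learner may consult $H=\sqrt{\delta d}\,U+H_0$ at any time, where $H_0$ is an independent standard Gaussian matrix. The case $\delta=0$ means no hint.

Assumption A0 covers regression with Gaussian noise when $h$ and its first two derivatives are bounded. It also covers softmax labels whose logits have bounded first and second derivatives.

**Definition 1.** $\mathrm{Opt}(\alpha,\delta)$ is the infimum of $\limsup_{d\to\infty}\mathbb E\,\mathrm{Risk}(\hat f)$ over sequences of learners with $n=\lfloor\alpha d\rfloor$, hint strength $\delta$, and $MK=o(d^2)$.

For a subspace $\mathcal V\subseteq\mathbb R^P$, write $z_{\mathcal V}$ for the projection of $z$ onto $\mathcal V$.

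**Definition 2.** The subspace $\mathcal V$ is *$k$-closed* if the moments of $z_{\mathcal V^\perp}$ of order at most $k$, conditional on $(y,z_{\mathcal V})$, are almost surely those of a standard Gaussian. The model is a *merged staircase* if no proper subspace is $1$-closed.

In a merged staircase, the label and the directions already found always reveal a new direction to first order. This is generative leap one in the terminology of [DLB25]. For $h_2$, correlating $z$ with $y$, $yt_1$ and $yt_1t_2$ reveals the three axes in turn. For $h_1$, the zero subspace is $2$-closed.

## 3 Dimension-free recursion and necessary condition

For a $P\times P$ matrix $R\succeq0$, let $\omega=\mathbb E[z\mid R^{1/2}z+\xi]$, where $\xi$ is an independent standard Gaussian vector. Equivalently,
$$\omega\sim\mathsf N(0,Q),\qquad z\mid\omega\sim\mathsf N(\omega,I-Q),\qquad Q=Q(R):=I-(I+R)^{-1}.$$
Define
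$$g_R(y,\omega)=\mathbb E[s(y,z)\mid y,\omega],\qquad \Gamma(R)=\mathbb E[g_Rg_R^{\mathsf T}],\qquad \mathcal E(R)=\mathbb E\big[(h(z)-\mathbb E[h(z)\mid\omega])^2\big].$$
If $R\preceq R'$, the observation at $R$ is a noisy version of the one at $R'$. Hence $\Gamma$ is nondecreasing and $\mathcal E$ is nonincreasing. Both are continuous, and $\Gamma\preceq\mathbb E[\Theta^2]I$. The recursion
$$R_0=0,\qquad R_{k+1}=\delta I+\alpha\Gamma(R_k)\tag{DF}$$
therefore increases to a fixed point $R_\infty(\alpha,\delta)$, which is monotone in both arguments. Put $R_*(\alpha)=\lim_{\delta\downarrow0}R_\infty(\alpha,\delta)$.

We call $R$ a *barrier* at $\alpha$ if $\alpha\Gamma(R)\prec R$. Our main theorem says that subquadratic learners cannot cross a barrier.

**Theorem 3.** *Let $R$ be a barrier at $\alpha>0$, and let $\eta>0$. There is $c>0$ such that, for all $d\ge1/c$, every learner with $n\le\alpha d$, $MK\le cd^2$ and $\delta\le c$ satisfies*
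$$\mathbb P\big(\mathrm{Risk}(\hat f)\le\mathcal E(R)-\eta\big)\le\eta .$$

The proof is in Appendix A. Two choices of barrier give the following.

**Corollary 4.**

*(a) If $\mathcal V$ is $2$-closed, then for every $\alpha$,*
$$\mathrm{Opt}(\alpha,0)\ge\mathbb E\big[(h(z)-\mathbb E[h(z)\mid z_{\mathcal V}])^2\big].$$

*(b) Suppose $\mathbb E[z\mid y]=0$, and let $C(y)=\mathbb E[zz^{\mathsf T}\mid y]-I$. Let $1/\alpha_c$ be the spectral radius of $\mathcal A(R)=\mathbb E[C(y)RC(y)]$ on symmetric matrices. Then $\mathrm{Opt}(\alpha,0)=\mathrm{Var}(h(z))$ for all $\alpha<\alpha_c$.*

The number $\alpha_c$ is the weak-recovery threshold of [MM19] for $P=1$ and of [TDD+24] in general.

**Proof ideas.** We split the data into many small blocks, each held by one player. The memory states passed between blocks form a transcript of $o(d^2)$ bits. We measure progress by the Fisher information $\mathcal I$ of this transcript about $U$. It is a sum of small contributions, one per player, so it cannot jump. We stop when $\mathcal I\preceq R$ first fails, and prove three facts.

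1. Even with his own block in hand, a player has overlap at most $Q(R)$ with $U$.
2. A short transcript constrains a block in only $o(d)$ directions. We deduce that the player's posterior for a typical $z_\mu$ is the label likelihood times a Gaussian density with some center $\omega_\mu$. Averaging this posterior must return the prior, and this forces $\omega_\mu$ to have exactly the law used to define $\Gamma$.
3. The part of the score that a player cannot predict contributes almost nothing to $\mathcal I$.

Together these give $\mathcal I\preceq\alpha\Gamma(R)+o(1)$ at the stopping time. Since $R$ is a barrier, the stop almost never occurs.

## 4 The exact learning curve

The matching algorithm is AMP.

**Proposition 5** (from state evolution). *For every $\alpha,\eta>0$ and $\delta\ge0$, there is a learner with $M=O(d\log d)$ and $K=O(1)$ whose expected risk is at most $\mathcal E(R_\infty(\alpha,\delta))+\eta$ for large $d$.*

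Combining it with Theorem 3 gives the characterization.

**Theorem 6.**

*(a) For a merged staircase, and for all $\alpha>0$ outside a countable set,*
$$\mathrm{Opt}(\alpha,0)=\mathcal E(R_\infty(\alpha,0)).$$

*(b) For every model and every $\alpha>0$,*
$$\lim_{\delta\downarrow0}\mathrm{Opt}(\alpha,\delta)=\mathcal E(R_*(\alpha)).$$

Part (a) needs no genericity assumption on the target. The exceptional values of $\alpha$ are jumps of the learning curve. At every other $\alpha$, raising the memory from $d\log d$ to $d^{1.99}$ gains nothing. Neither does training a constant-width network for $d^{0.99}$ epochs.

## 5 Separation with learners that store the data

**Proposition 7.** *For every $\eta>0$ there are $\alpha,\rho>0$ such that the following holds for both $h\in\{h_1,h_2\}$. A one-pass learner with $O(d^2\log d)$ bits reaches risk at most $\eta$ with probability tending to one, whereas $\mathrm{Opt}(\alpha,0)\ge\mathbb Eh(z)^2-\eta$.*

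Thus the exponent in Theorem 3 cannot be increased, and the bound does not come from a lack of information in the sample.

## 6 Conclusion and future directions

For smooth Gaussian multi-index models with $O(d)$ samples, a single finite-dimensional recursion bounds every subquadratic learner, and the bound is exact for merged staircases.

Several cases remain outside the result. The proof uses a fixed reading order, so it does not cover reshuffling the whole data set at each epoch. Assumption A0 excludes noiseless and discontinuous labels, as well as nonlinear polynomial targets with Gaussian noise. Outside the merged-staircase class, our matching upper bound uses a hint. We also do not claim that plain SGD attains the optimal curve.

On the hypercube, memory alone cannot be the obstruction, because $O(\log d)$ stored samples identify a sparse function. A counterpart there would need a further property of the learner, such as rotation equivariance.

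## Appendix A. Proof of Theorem 3

Constants $C,c$ may depend on $p,h,\alpha,R,\eta$. We write $\gamma$ for standard Gaussian measure in any dimension, and $\varphi_S$ for the density of $\mathsf N(0,S)$. For random quantities, $o(1)$ means convergence to zero in probability.

We use two standard facts. The first is the entropy inequality, in the forms
$$\mathbb E_\mu\Phi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\Phi,\qquad \mu(\mathcal B)\log\frac1{\nu(\mathcal B)}\le\mathrm{KL}(\mu\|\nu)+\log2.\tag{1}$$
The second is the filtering identity behind stochastic localization [Eld20]. Let $F,\zeta$ be random vectors with finite fourth moments. Let $\mathcal H_t$ be generated by a $\sigma$-field $\mathcal H_0$ and by $\sqrt t\,\zeta+\xi$, where $\xi$ is an independent standard Gaussian vector. Then
$$\mathbb E\big|\mathbb E[F\mid\mathcal H_t]\big|^2=\mathbb E\big|\mathbb E[F\mid\mathcal H_0]\big|^2+\int_0^t\mathbb E\|\mathrm{Cov}(F,\zeta\mid\mathcal H_u)\|_F^2\,du,\tag{2}$$
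and the integrand is continuous at $0$.

### A.1 Blocks and smoothing

Suppose the theorem fails. Then along a sequence $d\to\infty$ there are learners with
$$\tau:=\max\{MK/d^2,\ \delta,\ 1/d\}\to0$$
that *succeed*, meaning $\mathrm{Risk}(\hat f)\le\mathcal E(R)-\eta$, with probability greater than $\eta$. Set
$$\kappa=\tau^{1/4},\qquad b=\lceil\tau^{1/16}d\rceil,\qquad \beta=\tau^{1/32},\qquad J=\lceil\alpha d/b\rceil .$$
Add unused samples so that $n=Jb$. Then $n/d\to\alpha$. Split the data matrix $X$ into consecutive blocks $X_1,\dots,X_J\in\mathbb R^{b\times d}$. Write $Z=XU$ and $Z_j=X_jU$. Let $\mathbf s$ and $\mathbf s_j$ be the corresponding matrices with rows $s_\mu=s(y_\mu,z_\mu)$.

Call the label vector $\mathbf y$ *good* if, in every block, the average of $\Theta(y_\mu)^4$ is at most $\mathbb E\Theta^4+1$. By Chebyshev's inequality, this fails with probability $O(J/b)=o(1)$.

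We now modify the experiment. Replace the hint by pure noise, and show the learner
$$X^\circ=\sqrt{1-\kappa}\,X+\sqrt\kappa\,\Xi$$
in place of $X$. The Gaussian matrix $\Xi$ is independent and is drawn once. The learner still sees Gaussian inputs, but the label density becomes $p_\kappa(y\mid z)=\mathbb E_\xi\, p(y\mid\sqrt{1-\kappa}\,z+\sqrt\kappa\,\xi)$. Jensen's inequality and A0 give
$$\mathbb E\log\frac{p(y\mid z)}{p_\kappa(y\mid z)}\le\mathbb E\big[\Theta(y)\,|z-\sqrt{1-\kappa}\,z-\sqrt\kappa\,\xi|\big]\le C\sqrt\kappa .$$
The two joint laws of $U$ and the learner's observations therefore have divergence at most $Cn\sqrt\kappa+P\delta d/2\le C\tau^{1/8}d$. By (1), in the modified experiment,
$$\mathbb P(\text{good labels and success})\ge\exp(-C\tau^{1/8}d).\tag{3}$$
Fix values of the random bits and of the pure-noise hint for which (3) still holds. From now on, $\mathbb P$ refers to this experiment, and the learner is deterministic.

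### A.2 Stopping on the Fisher information

A *turn* is the reading of one block in one pass. Let $\Pi_t$ list the memory states after turns $1,\dots,t$, where $t\le KJ$. There are at most $e^B$ such lists in total, with
$$B=MKJ+1\le C\tau^{15/16}d^2 .$$
Given $\mathbf y$, the event $\{\Pi_t=\pi\}$ has the form $\bigcap_j\{X_j^\circ\in A_j^\pi\}$. Each turn changes only the set belonging to the block being read. Define
$$a_j^\pi(X_j)=\mathbb P_\Xi(X_j^\circ\in A_j^\pi),\qquad \ell(y,z)=\frac{p(y\mid z)}{\int p(y\mid z')\gamma(dz')},\qquad L_U(X_j)=\prod_{\mu\in\text{block }j}\ell(y_\mu,U^{\mathsf T}x_\mu).$$
Given $(\mathbf y,U,\Pi_t=\pi)$, the blocks are independent, and $X_j$ has law
$$\varrho_j(dX_j)\ \propto\ a_j^\pi(X_j)\,L_U(X_j)\,\gamma(dX_j).\tag{4}$$

Let
$$G_j=\tfrac1d(I-UU^{\mathsf T})X_j^{\mathsf T}\mathbf s_j,\qquad \bar G_{j,t}=\mathbb E[G_j\mid\mathbf y,U,\Pi_t],\qquad \mathcal I_t=\sum_j\bar G_{j,t}^{\mathsf T}\bar G_{j,t}.$$
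Given $(\mathbf y,U,Z)$, the matrix $X(I-UU^{\mathsf T})$ is centered Gaussian, so $\mathcal I_0=0$.

Let $T$ be the first $t$ with $\mathcal I_t\not\preceq R$, or $T=KJ$ if there is none. Put
$$\Pi=\Pi_T,\qquad\mathcal F=\sigma(\mathbf y,U,\Pi),\qquad\bar G_j=\bar G_{j,T},\qquad G=\sum_jG_j,\qquad\bar G=\sum_j\bar G_j .$$
The event $\{T=t\}$ is determined by $(\mathbf y,U,\Pi_t)$. Hence the blocks are independent given $\mathcal F$, with laws (4). Only one term of $\mathcal I_t$ changes per turn, so
$$\mathcal I_T\preceq R+\max_j\|\bar G_j\|_F^2\,I .\tag{5}$$

**Proposition 8.** *Let $E\in\mathcal F$ be an event on which the labels are good. Suppose $\mathbb P(E)\ge e^{-\Delta}$, where $\Delta=O(\tau^{1/8}d)$, and let $\tilde{\mathbb P}=\mathbb P(\cdot\mid E)$. Then:*

*(a) $\tilde{\mathbb E}\,\mathcal I_T\preceq\alpha\Gamma(R)+o(1)I$.*

*(b) Every predictor determined by $(\mathbf y,\Pi)$ has $\tilde{\mathbb E}\,\mathrm{Risk}(\hat f)\ge\mathcal E(R)-o(1)$.*

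*Proof of Theorem 3 from Proposition 8.* Choose $\eta'>0$ with $\alpha\Gamma(R)\prec(1-\eta')R$. Take a sufficiently fine finite net of the ellipsoid $\{\theta^{\mathsf T}R\theta=1\}$. Then every positive semidefinite $\mathcal I\not\preceq R$ satisfies $\theta^{\mathsf T}\mathcal I\theta\ge1-\eta'$ for some $\theta$ in the net.

The event in (3) is thus covered by finitely many events of $\mathcal F$, of two kinds:

- the labels are good and $\theta^{\mathsf T}\mathcal I_T\theta\ge1-\eta'$;
- the labels are good, $T=KJ$, and the learner succeeds.

Along a subsequence, one fixed event from this list has probability at least $\exp(-O(\tau^{1/8}d))$. The first kind contradicts (a), and the second contradicts (b). ∎

We now prove Proposition 8. Note that $\tilde{\mathbb P}\le e^\Delta\mathbb P$, that $\Delta=o(b)$, and that conditional laws given $\mathcal F$ are unchanged.

### A.3 Preliminary estimates

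Fix a block $j$. The arguments apply to any sequence $j=j(d)$, so all error terms are uniform in $j$. Write $a=a_j^\Pi$, and let $\gamma_a$ be the probability measure proportional to $a\gamma$.

**Lemma 9.** *Under $\tilde{\mathbb P}$ the following hold.*

*(i) $\|X\|_{\rm op}/\sqrt d$, $\|\Xi_j\|_{\rm op}/\sqrt d$ and $\|Z_j\|_F/\sqrt b$ have bounded moments of every fixed order. Also $\tilde{\mathbb E}(\|X_j\|_{\rm op}^2/d-1)_+\to0$ and $\tilde{\mathbb P}(\|X_j\|_{\rm op}^2>4d)\le e^{-cd}$.*

*(ii) The empirical law of $(y_\mu,z_\mu)$, over block $j$ or over all samples, converges weakly in probability to the law of $(y,z)$. Moreover $Z^{\mathsf T}\mathbf s/n=o(1)$.*

*(iii) $\tilde{\mathbb E}\max_k\|G_k\|_F^2\to0$ and $\bar G^{\mathsf T}\bar G\preceq R+o(1)I$.*

*(iv) $\tilde{\mathbb E}\,\mathrm{KL}(\varrho_j\|\gamma_a)\le Cb$ and $\tilde{\mathbb E}\,\mathrm{KL}(\varrho_j\|\gamma)\le Cb+B$.*

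*(v) The matrix $D=\nabla\log a(X_j)$ satisfies $\tilde{\mathbb E}\|D\|_{\rm op}^2\le Cd/\kappa$ and $\tilde{\mathbb E}\|D\|_F^2\le2(B+\Delta)/\kappa$.*

*Proof.* (i) Under $\mathbb P$ these matrices are standard Gaussian. Their usual tail bounds lose at most a factor $e^\Delta=e^{o(b)}$, and $b=o(d)$.

(ii) The same reasoning applies to Hoeffding's inequality for bounded test functions. The empirical $4/3$-moments of $|z_\mu||s_\mu|$ are bounded in probability, by Hölder's inequality and the goodness of the labels. Hence $Z^{\mathsf T}\mathbf s/n\to\mathbb E[zs^{\mathsf T}]$. This limit vanishes because $\mathbb E[s\mid z]=0$.

(iii) On good labels, $\|G_k\|_F^2\le Cb\|X\|_{\rm op}^2/d^2$ for all $k$. This gives the first claim and, by Jensen, the same claim for the $\bar G_k$. Conditional independence gives
$$\bar G^{\mathsf T}\bar G-\mathcal I_T=\mathbb E\Big[\sum_{k\ne l}G_k^{\mathsf T}G_l\ \Big|\ \mathcal F\Big].$$
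Under $\mathbb P$, condition on $(\mathbf y,U,Z)$ with good labels, and use an orthonormal basis of the complement of $U$. The $G_k$ are then independent, and each has $d-P$ i.i.d. Gaussian rows with covariance $\mathbf s_k^{\mathsf T}\mathbf s_k/d^2$.

Each entry of $\sum_{k\ne l}G_k^{\mathsf T}G_l$ is therefore a sum of $d-P$ independent centered variables with subexponential norm at most $C/d$. By Bernstein's inequality, it exceeds $u$ in absolute value with probability at most $2e^{-cd\min(u,u^2)}$. It thus tends to zero in $L^1(\tilde{\mathbb P})$. Now use (5).

(iv) Jensen's inequality and A0 give $\log\ell(y,z)\le\Theta(y)(|z|+\sqrt P)$. Hence $\tilde{\mathbb E}\log L_U(X_j)\le Cb$. Put $N_1=\int aL_U\,d\gamma$ and $N_0=\int a\,d\gamma$. Then
$$\frac{d\varrho_j}{d\gamma_a}=L_U\frac{N_0}{N_1},\qquad \frac{d\varrho_j}{d\gamma}\le\frac{L_U}{N_1}.$$
Multiplying the probability of a stopped transcript by $N_0/N_1$ gives its probability when block $j$ is replaced by pure noise, with the same stopping rule. So $\mathbb E[N_0/N_1]\le1$. Each transcript has probability at most its own $N_1$ given $(\mathbf y,U)$, so $\mathbb E[1/N_1]\le e^B$. Both bounds follow from $\tilde{\mathbb E}\log F\le\Delta+\log\mathbb EF$, valid for $F>0$.

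(v) Differentiating the Gaussian kernel gives
$$D=\sqrt{(1-\kappa)/\kappa}\ \ \mathbb E_\Xi[\Xi_j\mid X_j^\circ\in A_j^\Pi].$$
The law on the right is exactly the law of $\Xi_j$ given $(\mathcal F,X_j)$. The operator norm bound follows from (i) and Jensen's inequality.

By (1), a standard Gaussian conditioned on an event of probability $a$ has mean of squared norm at most $2\log(1/a)$. Finally, $\mathbb P(\Pi=\pi\mid\mathbf y,U,X)\le a_j^\pi(X_j)$, so $\mathbb E[1/a(X_j)]\le e^B$. This gives the Frobenius bound. ∎

### A.4 An auxiliary observer

Work under $\tilde{\mathbb P}$. Given $\mathcal F$, draw a second copy $X_j'\sim\varrho_j$, independently of everything else. It carries the same labels as $X_j$ and satisfies the same estimates. Below, $\mu$ ranges over the $2b$ rows of $(X_j,X_j')$.

Draw $t_1,t_2$ independently and uniformly from $[0,\beta]$. Using fresh standard Gaussian noise, form
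$$Y=\sqrt{t_1d}\,U+\xi,\qquad Y_\mu=\sqrt{t_2}\,s_\mu+\xi_\mu .$$
Let $\mathcal H$ be generated by $(\mathbf y,\Pi,t_1,t_2,Y,(Y_\mu)_\mu)$. Let $\mathcal G$ be generated by $\mathcal H$ and $(X_j,X_j')$. Write $\langle\cdot\rangle=\tilde{\mathbb E}[\cdot\mid\mathcal G]$, and put
$$W=\langle U\rangle,\quad V=U-W,\quad Q=W^{\mathsf T}W,\quad\Sigma=\langle VV^{\mathsf T}\rangle,\quad m_\mu=\langle z_\mu\rangle,\quad\lambda_\mu=\langle s_\mu\rangle .$$

Apply (2) with $F=\zeta=\sqrt d\,U$, and then with $F=\zeta=(s_\mu)_\mu$. In each case, put the other observations into $\mathcal H_0$. Averaging over $t_1,t_2$ yields
$$\tilde{\mathbb E}\|\Sigma\|_F^2\le\frac{C}{\beta d},\qquad \tilde{\mathbb E}\big\|\mathrm{Cov}\big((s_\mu)_\mu\mid\mathcal G\big)\big\|_F^2\le\frac{Cb}{\beta}.\tag{6}$$
For a $\mathcal G$-measurable vector $v$ we have $\langle|V^{\mathsf T}v|^2\rangle=v^{\mathsf T}\Sigma v$. In particular $W^{\mathsf T}V=o(1)$, and so
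$$V^{\mathsf T}U=I-Q+o(1),\qquad V^{\mathsf T}V=I-Q+o(1).\tag{7}$$

### A.5 Bounding the observer's overlap

**Lemma 10.** *Under $\tilde{\mathbb P}$, we have $Q\preceq Q(R)+o(1)I$.*

*Proof.* **Step 1. The observer has little information beyond the data.** Define a reference law $\mathbb P_0$ as follows.

- Draw $(\mathbf y,U,X)$ from $\mathbb P$.
- Run the learner with fresh $\Xi$, and stop at a uniformly random turn.
- Draw $X_j'\sim\gamma_a$, and draw $t_1,t_2$ as before.
- Let $Y$ and the $Y_\mu$ be pure noise.

Under $\mathbb P_0$, the observer's variables are independent of $U$ given $(\mathbf y,X)$. The chain rule and Lemma 9(iv) give
$$\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P_0)\le\Delta+\log(KJ)+Cb+C\beta d=o(d).\tag{8}$$
Under $\mathbb P_0$ we use the same function $W$ of the observer's variables, extended by zero where it is undefined.

**Step 2. We have $W^{\mathsf T}(G-U)=o(1)$.** By adjoining an independent Wishart matrix, write $U=U(\Omega):=\Omega(\Omega^{\mathsf T}\Omega)^{-1/2}$, where under $\mathbb P_0$ the entries of $\Omega$ are i.i.d. $\mathsf N(0,1/d)$. Under $\mathbb P_0$, the density of $\Omega$ given the data and the observer's variables is
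$$q(\Omega)\ \propto\ e^{-d\|\Omega\|_F^2/2}\prod_kL_{U(\Omega)}(X_k).$$
Let $w$ be a column of $W$, so that $|w|\le1$. Fix a unit vector $\theta\in\mathbb R^P$ and a small $t>0$. The variable
$$\Phi=\log q(\Omega+tw\theta^{\mathsf T})-\log q(\Omega)$$
satisfies $\mathbb E_0e^\Phi=1$. Hence $\mathbb P_0(\Phi>t^2d)\le e^{-t^2d}$. By (1) and (8), $\tilde{\mathbb P}(\Phi>t^2d)\to0$.

With $\tilde{\mathbb P}$-probability tending to one, we also have $\|\Omega^{\mathsf T}\Omega-I\|_F\le t$ and $\|X\|_{\rm op}\le C\sqrt d$. On this event, in Frobenius norm,
$$U(\Omega+tw\theta^{\mathsf T})-U=t(I-UU^{\mathsf T})w\theta^{\mathsf T}+tUA+O(t^2),$$
where $A$ is the skew-symmetric part of $U^{\mathsf T}w\theta^{\mathsf T}$.

Let $e_i$ be the resulting change in $z_i$, for $1\le i\le n$. Then $\sum_i|e_i|^2\le Ct^2d$. By A0 and Hölder's inequality, the remainders in the first-order Taylor expansions of $\log p$ sum to at most
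$$\sum_i\Theta(y_i)\min(|e_i|^2,2|e_i|)\le C\Big(\sum_i\Theta(y_i)^4\Big)^{1/4}\Big(\sum_i|e_i|^2\Big)^{3/4}\le Ct^{3/2}d .$$
The linear term containing $A$ is $t\,\mathrm{tr}(\mathbf s^{\mathsf T}ZA)$, which is $o(d)$ by Lemma 9(ii). Therefore
$$\Phi=td\,w^{\mathsf T}(G-U)\theta+O(t^{3/2}d)+o(d).$$
Use both signs of $\theta$, and let $t\downarrow0$ after $d\to\infty$. This proves the claim. By Lemma 9(i), the convergence also holds in $L^1$.

**Step 3. A van Trees inequality.** Given $\mathcal F$ and $\mathcal G$, the blocks other than $j$ still have laws (4). The conditional mean of $G$ is thus $\bar G-\bar G_j+G_j$. Step 2 and Lemma 9(iii) give $W^{\mathsf T}(\bar G-U)=o(1)$. Since $U^{\mathsf T}\bar G=0$,
$$V^{\mathsf T}(U-\bar G)=I+o(1),\qquad (U-\bar G)^{\mathsf T}(U-\bar G)\preceq I+R+o(1)I .$$
Expanding the Gram matrix of $V-(U-\bar G)(I+R)^{-1}$, which is positive semidefinite, yields $V^{\mathsf T}V\succeq(I+R)^{-1}-o(1)I$. Now use (7). ∎

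### A.6 The observer's posterior for one sample

**Lemma 11.** $\displaystyle\frac1{2b}\sum_\mu\tilde{\mathbb E}[\lambda_\mu\lambda_\mu^{\mathsf T}]\preceq\Gamma(R)+o(1)I$.

*Proof.* In this proof, $\mu$ is uniform among the $2b$ rows, and $\tilde{\mathbb E}$ includes the average over $\mu$.

**Step 1. Integration by parts.** By (4), the law of $(U,X_j,X_j')$ given $\mathcal H$ is proportional to
$$\nu(dU)\ a(X_j)\,a(X_j')\prod_\mu\ell_\mu(U^{\mathsf T}x_\mu)\ \gamma(dX_j)\gamma(dX_j'),\tag{9}$$
where
$$\ell_\mu(z)=\ell(y_\mu,z)\exp\big(-\tfrac12|Y_\mu-\sqrt{t_2}\,s(y_\mu,z)|^2\big).$$
The measure $\nu$ absorbs the other blocks, the stopping rule, the event $E$, the normalizations in (4) and the observation $Y$. It does not depend on $(X_j,X_j')$. We need no other property of it.

Put $\hat s_\mu=\nabla\log\ell_\mu(z_\mu)=s_\mu+\sqrt{t_2}\,(\nabla_zs_\mu)\xi_\mu$. Then $\hat s_\mu$ is bounded in $L^4$, and $\hat s_\mu-s_\mu\to0$ in $L^4$. The factors $a$ cancel from the posterior of $U$, so
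$$\nabla_{x_\mu}\langle F\rangle=\langle\nabla_{x_\mu}F\rangle+\langle(F-\langle F\rangle)\,U\hat s_\mu\rangle .\tag{10}$$
In particular, taking divergences column by column, $\mathrm{div}_{x_\mu}V=-\langle V^{\mathsf T}U\hat s_\mu\rangle$.

Let $\psi$ be smooth and compactly supported, and put $\psi_\mu=\psi(y_\mu,z_\mu,m_\mu,\lambda_\mu,Q)$. Integrate the bounded fields $V\psi_\mu$ by parts in $x_\mu$ against (9). Since $V^{\mathsf T}x_\mu=z_\mu-m_\mu$, we get
$$0=\tilde{\mathbb E}\Big[V^{\mathsf T}\nabla_{x_\mu}\psi_\mu+\psi_\mu\Big(V^{\mathsf T}U\hat s_\mu-\langle V^{\mathsf T}U\hat s_\mu\rangle-z_\mu+m_\mu+V^{\mathsf T}D_\mu\Big)\Big].\tag{11}$$
Here $D_\mu$ is the relevant row of $\nabla\log a(X_j)$ or $\nabla\log a(X_j')$. The estimates below also show that every term is integrable.

**Step 2. The transcript term is negligible.** For either copy of the block,
$$\sum_\mu\langle|V^{\mathsf T}D_\mu|^2\rangle=\mathrm{tr}(D\Sigma D^{\mathsf T})\le\|D\|_{\rm op}\|D\|_F\|\Sigma\|_F .$$
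We have $B+\Delta\le C\tau^{15/16}d^2$. Hölder's inequality, Lemma 9(v) and (6) therefore give
$$\big(\tilde{\mathbb E}|V^{\mathsf T}D_\mu|\big)^2\le\frac Cb\Big(\frac d\kappa\cdot\frac{B+\Delta}\kappa\cdot\frac1{\beta d}\Big)^{1/2}\le C\tau^{9/64}\to0 .$$

**Step 3. The remaining terms.** The derivative of $\psi_\mu$ through $z_\mu$ contributes $V^{\mathsf T}U\nabla_z\psi$. Each other derivative contributes a bounded factor times $V^{\mathsf T}v$, where $v$ is the $x_\mu$-gradient of an entry of $(m_\mu,\lambda_\mu,Q)$. This vector is $\mathcal G$-measurable, and (10) gives
$$|v|\le C(1+\Theta(y_\mu))+C\big\langle(1+|z_\mu|+|m_\mu|+\Theta(y_\mu))\,|\hat s_\mu|\big\rangle .$$
Thus $v$ is bounded in $L^{4/3}$, and
$$\tilde{\mathbb E}|V^{\mathsf T}v|\le\|v\|_{L^{4/3}}\big(\tilde{\mathbb E}\|\Sigma\|_F^2\big)^{1/4}\to0 .$$
Write $S=I-Q$ and $\omega_\mu=m_\mu-S\lambda_\mu$. Using (7) in (11), we obtain
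$$\tilde{\mathbb E}\big[S\nabla_z\psi+\psi_\mu\,(Ss_\mu-z_\mu+\omega_\mu)\big]\to0 .\tag{12}$$

**Step 4. Identifying the limit.** The laws of $(y_\mu,z_\mu,m_\mu,\lambda_\mu,Q)$ are tight. Let $(y,z,m,\lambda,Q)$ be any subsequential limit, and put $S=I-Q$ and $\omega=m-S\lambda$. The limit has three properties.

- By Lemma 10, $0\preceq Q\preceq Q(R)$, so $S\succ0$.
- By Lemma 9(ii), and because $Q$ is common to all rows, $(y,z)$ has the law of the model and is independent of $Q$.
- By uniform integrability, $\lambda=\mathbb E[s(y,z)\mid y,m,\lambda,Q]$.

The expectation in (12) vanishes in the limit. Let $r$ be the conditional law of $z$ given $(y,m,\lambda,Q)$, and let $q(z)=\ell(y,z)\varphi_S(z-\omega)$. Almost surely,
$$\int q^{-1}\nabla(q\psi)\,dr=0$$
for every test function $\psi$ of $z$. The measure $r/q$ therefore has zero distributional gradient. Hence $r$ has density
$$\frac{\ell(y,z)\varphi_S(z-\omega)}{\mathcal Z(y,\omega)},\qquad \mathcal Z(y,\omega)=\int\ell(y,z)\varphi_S(z-\omega)\,dz .\tag{13}$$

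Let $\chi$ be the conditional law of $\omega$ given $(y,Q)$. The conditional density of $z$ given $(y,Q)$ is $\ell(y,z)\varphi_I(z)$. Average (13) over $\omega$ and cancel $\ell>0$ to get
$$\int\varphi_S(z-\omega)\,\frac{\chi(d\omega)}{\mathcal Z(y,\omega)}=\varphi_I(z)\quad\text{for almost every }z .$$
Integrating in $z$ shows that $\chi/\mathcal Z$ is a probability measure. Taking Fourier transforms shows that it is $\mathsf N(0,Q)$.

Given $Q$, the triple $(\omega,z,y)$ thus has exactly the law of Section 3, with parameter $R'=(I-Q)^{-1}-I\preceq R$. Moreover $\lambda=g_{R'}(y,\omega)$. Therefore
$$\mathbb E[\lambda\lambda^{\mathsf T}\mid Q]=\Gamma(R')\preceq\Gamma(R).$$
Since $|\lambda_\mu|\le\Theta(y_\mu)$ is bounded in $L^4$, second moments converge along the subsequence. The subsequence was arbitrary, which proves the lemma. ∎

### A.7 Proof of Proposition 8

**Part (a).** Fix a unit vector $\theta$. Let $u,u'\in\mathbb R^b$ have entries $\theta\cdot s_\mu$ for the two copies of block $j$. Dropping the projection in $G_j$ and using conditional independence,
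$$d^2\,\tilde{\mathbb E}|\bar G_j\theta|^2\le\tilde{\mathbb E}\big|\mathbb E[X_j^{\mathsf T}u\mid\mathcal F]\big|^2=\tilde{\mathbb E}[u^{\mathsf T}X_jX_j'^{\mathsf T}u'] .$$
Conditioning on $\mathcal G$ bounds the right side by
$$\tilde{\mathbb E}\big[\langle u\rangle^{\mathsf T}X_jX_j'^{\mathsf T}\langle u'\rangle\big]+\tilde{\mathbb E}\big[\|X_jX_j'^{\mathsf T}\|_F\,\|\mathrm{Cov}(u,u'\mid\mathcal G)\|_F\big].\tag{14}$$

We have $|\langle u\rangle|^2,|\langle u'\rangle|^2\le Cb$ almost surely. By Lemmas 9(i) and 11, the first term in (14) is at most
$$\tfrac12\tilde{\mathbb E}\big[\|X_j\|_{\rm op}^2|\langle u\rangle|^2+\|X_j'\|_{\rm op}^2|\langle u'\rangle|^2\big]\le db\,\big(\theta^{\mathsf T}\Gamma(R)\theta+o(1)\big).$$

For the second term, set
$$\Phi=\frac{\|X_jX_j'^{\mathsf T}\|_F^2}{16d}\,\mathbf 1\{\|X_j'\|_{\rm op}^2\le4d\}.$$
Under $\gamma\otimes\gamma$, integrating the rows of $X_j$ gives $\mathbb Ee^\Phi\le2^{b^2/2}$. By (1) and Lemma 9(iv),
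$$\tilde{\mathbb E}\,\Phi\le b^2+2(Cb+B)\le Cb^2 .$$
The event $\|X_j'\|_{\rm op}^2>4d$ contributes an exponentially small amount, by Lemma 9(i). So $\tilde{\mathbb E}\|X_jX_j'^{\mathsf T}\|_F^2\le Cdb^2$. By Cauchy–Schwarz and (6), the second term in (14) is at most
$$C\sqrt{db^2\cdot b/\beta}=O(db\,\tau^{1/64})=o(db).$$

We conclude that $\tilde{\mathbb E}|\bar G_j\theta|^2\le\frac bd\big(\theta^{\mathsf T}\Gamma(R)\theta+o(1)\big)$, uniformly in $j$. Summing over the blocks proves (a), because $Jb/d\to\alpha$.

**Part (b).** For a $P\times P$ contraction $O$, let $k(O)=\mathbb E[h(z)h(z')]$, where $z,z'$ are jointly Gaussian, each standard, with cross-covariance $O$. The function $k$ is bounded and continuous, by the Hermite expansion of $h$. It satisfies $k(Q(R'))=\mathbb Eh^2-\mathcal E(R')$ for every $R'\succeq0$.

Let $U'$ be a conditionally independent copy of $U$ given $\mathcal G$. The best $\mathcal G$-measurable predictor is $x\mapsto\langle h(U^{\mathsf T}x)\rangle$. Its expected risk is
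$$\mathbb Eh^2-\tilde{\mathbb E}\,k(U^{\mathsf T}U').$$
We have $\langle\|V^{\mathsf T}(U'-W)\|_F^2\rangle=\|\Sigma\|_F^2$, so (6) gives $U^{\mathsf T}U'=Q+o(1)$. By Lemma 10 and the monotonicity of $\mathcal E$, this risk is at least $\mathcal E(R)-o(1)$. Any predictor determined by $(\mathbf y,\Pi)$ is $\mathcal G$-measurable, which proves (b). ∎

## Appendix B. Proofs of the remaining results

### B.1 Proof of Corollary 4

Fix a subspace $\mathcal V$, and write $z_\perp,s_\perp$ for components in $\mathcal V^\perp$. Gaussian integration by parts gives
$$\mathbb E[s_\perp\mid y,z_{\mathcal V}]=\mathbb E[z_\perp\mid y,z_{\mathcal V}],\qquad \mathbb E[s_\perp z_\perp^{\mathsf T}\mid y,z_{\mathcal V}]=\mathbb E[z_\perp z_\perp^{\mathsf T}\mid y,z_{\mathcal V}]-I_{\mathcal V^\perp}.\tag{15}$$

(a) Let $R=LI_{\mathcal V}+tI_{\mathcal V^\perp}$, where $L>2\alpha\mathbb E\Theta^2$. Both expressions in (15) vanish. By (2), the $\mathcal V^\perp$-block of $\Gamma(R)$ has trace at most
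$$\mathbb E\big|\mathbb E[s_\perp\mid y,z_{\mathcal V},\sqrt t\,z_\perp+\xi]\big|^2=o(t).$$
A positive semidefinite matrix with two diagonal blocks is at most twice its block-diagonal part. Hence $R$ is a barrier for small $t$. Apply Theorem 3 and let $t\downarrow0$.

(b) By (2) and (15), $\Gamma(tR)=t\mathcal A(R)+o(t)$ for fixed $R\succeq0$. If $\alpha<\alpha_c$, the series $R=\sum_{k\ge0}(\alpha\mathcal A)^k(I)$ converges. Its sum is positive definite and satisfies $\alpha\mathcal A(R)=R-I$. Thus $tR$ is a barrier for small $t$, and $\mathcal E(tR)\to\mathrm{Var}(h(z))$. A constant predictor attains this value. ∎

### B.2 Proof of Proposition 5

Fix $L$, and replace $g_R$ by $g_R\mathbf 1\{\Theta(y)\le L\}$, both below and in (DF). Since
$$\nabla_\omega g_R=\mathbb E[\nabla_zs\mid y,\omega]+\mathrm{Cov}(s\mid y,\omega),$$
the truncated function is bounded and uniformly Lipschitz in $\omega$. The truncated $\Gamma$ converges uniformly to $\Gamma$ as $L\to\infty$.

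Starting from $W_0=0$ and $g_\mu^{-1}=0$, iterate
$$g_\mu^k=g_{R_k}\big(y_\mu,\ W_k^{\mathsf T}x_\mu-(I+R_k)^{-1}g_\mu^{k-1}\big),$$
$$W_{k+1}=\Big(\frac1d\sum_{\mu=1}^nx_\mu(g_\mu^k)^{\mathsf T}-\alpha W_k\,\mathbb E[\nabla_\omega g_{R_k}]+\sqrt{\delta/d}\,H\Big)(I+R_{k+1})^{-1}.$$
This is the AMP iteration for multi-index models [AMB+18, TDD+24]. The state evolution theorem for Lipschitz nonlinearities [JM13, GB23] states that, for each fixed $k$, both $U^{\mathsf T}W_k$ and $W_k^{\mathsf T}W_k$ converge in probability to $Q(R_k)$.

Output $\hat f(x)=\phi(W_k^{\mathsf T}x)$, where $\phi$ is a bounded continuous $L^2$-approximation of $\omega\mapsto\mathbb E[h(z)\mid\omega]$. Its limiting expected risk is arbitrarily close to $\mathcal E(R_k)$. Choose $k$ large, and then $L$ large.

Each iteration takes one pass and stores $O(n+d)$ numbers. There are boundedly many iterations and the updates are Lipschitz, so $O(\log d)$ bits per number make the rounding error negligible. ∎

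### B.3 Proof of Theorem 6

(a) We first show that $R=R_\infty(\alpha,0)$ is positive definite for every $\alpha>0$. Let $\mathcal V$ be its range. Since $R=\alpha\Gamma(R)$, we have $\mathbb E[s_\perp\mid y,\omega]=0$. By (15), $\mathbb E[z_\perp\mid y,\omega]=0$.

For almost every $y$, the function
$$z_{\mathcal V}\mapsto\int z_\perp\,p(y\mid z)\,\gamma(dz_\perp)$$
therefore has zero convolution with a nondegenerate Gaussian density on $\mathcal V$. By A0 it grows at most exponentially, so it vanishes by uniqueness of the Laplace transform. Hence $\mathcal V$ is $1$-closed, and $\mathcal V=\mathbb R^P$.

For $\alpha'>\alpha$, the matrix $R'=R_\infty(\alpha',0)$ now satisfies $\alpha\Gamma(R')=(\alpha/\alpha')R'\prec R'$. Theorem 3 and Proposition 5 give
$$\mathcal E(R_\infty(\alpha',0))\le\mathrm{Opt}(\alpha,0)\le\mathcal E(R_\infty(\alpha,0)).$$
The right side is monotone in $\alpha$, so it has at most countably many discontinuities. At every other point, let $\alpha'\downarrow\alpha$.

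(b) Proposition 5 gives $\mathrm{Opt}(\alpha,\delta)\le\mathcal E(R_*(\alpha))$ for every $\delta>0$. For every $\delta'>0$, the matrix $R_\infty(\alpha,\delta')$ is a barrier. Theorem 3 then gives
$$\liminf_{\delta\downarrow0}\mathrm{Opt}(\alpha,\delta)\ge\mathcal E(R_\infty(\alpha,\delta')).$$
Let $\delta'\downarrow0$. ∎

### B.4 Proof of Proposition 7

The targets are bounded and Lipschitz, uniformly in $\rho$. A net of the possible matrices $U$, of radius $c\sqrt\eta$, has at most $e^{C_\eta d}$ elements. Store the data with $O(\log d)$ bits per entry, and minimize the empirical square loss over this net. Hoeffding's inequality and a union bound give risk at most $\eta$ with probability tending to one, once $\alpha$ exceeds a constant depending only on $\eta$. Fix such an $\alpha$.

For $h_1$ the zero subspace is $2$-closed. By Section B.1, we can choose $t>0$ such that $tI$ is a barrier and $\mathcal E(tI)>\mathbb Eh_1^2-\eta$. The quantities $\Gamma(tI)$, $\mathcal E(tI)$ and $\mathbb Eh^2$ are continuous in $\rho$. Both strict inequalities therefore persist for $h_2$ when $\rho>0$ is small. Theorem 3 completes the proof. ∎
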